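# A Short Proof of a Corrected Synthesis Theorem for Switched Linear Stochastic Systems with Metric Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the theorem of Xu and Zhang that transfers a *metric temporal logic* (MTL) specification from a nominal trajectory to a switched linear stochastic system. The input and switching times are fixed in advance, and the specification is a conjunction of "always" formulas with affine predicates. The theorem is false as printed: in three scalar examples it promises a probability above 0.95, while the true probability is below 0.013. We prove a corrected theorem for the same systems and formulas, using one quadratic function and one stopping time for the whole horizon. We then recover the printed conclusion, with its original constants, under explicit extra conditions. For instance, it holds if the radii are nonincreasing, each decay rate times its dwell time lies in $[0,1.7]$, and the risk level is at most 5%.

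## I. Introduction

One way to control a noisy system is to tighten its specification and design the input for the noise-free model. Xu and Zhang [1, Theorem 1] give margins for this purpose for switched linear systems. They assert that the noisy trajectory then meets the original specification with probability greater than $1-\epsilon$.

That assertion cannot be proved at its printed strength, because it is false. Its derivation has three gaps, and Section VI turns each into a counterexample.

1. The bisimulation function carries a factor $e^{\mu t}$, which is missing from the noise term in [1, eq. (8)].
2. The probability bound [1, Proposition 2] compares two trajectories that start at the same point. It is reapplied after every switch, when noise has already separated them.
3. The inclusion required at a switch scales a *squared* radius by $e^{-\mu T/2}$ instead of $e^{-\mu T}$. This is harmless for $\mu\ge0$, but not for $\mu<0$.

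In this paper, we prove a corrected statement (Theorem 1) for any dimension, any finite switching sequence, and both stable and unstable modes. When the decay rates are nonnegative, only the noise term of the margin has to change (Corollary 1). Corollary 2 gives conditions under which nothing has to change.

The proof rests on one observation. After each mode's quadratic function is divided by its squared radius, the inclusion at a switch says exactly that the function does not jump upward. The switches can then be ignored, and Itô's formula with a single stopping time finishes the estimate. This replaces the imported single-mode bound, the mode-by-mode estimates and the product of probabilities in [1].

## II. Related Works

Essentially the same statement as [1, Theorem 1] appears in the preprint [2], and both extend the unswitched method of [3]. We keep from [1] the split into initial error and noise error, and the passage from ellipsoids to affine predicates. The probability bound in [1] comes from Julius and Pappas [4], and the stopping argument for such bounds goes back to Kushner [5]. Joining Lyapunov functions across switches is classical [6], [7], as is the use of time-dependent quadratic metrics for stochastic systems [8].

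More recently, probabilistic tubes for nonlinear systems were obtained from an averaged moment generating function [9], [10], and applied to temporal logic in [11]. The tube in [9, Theorem 2] contains the same integrated exponential factor as our (6). The hyperbolic cosine argument in Proposition 2 is due to Pinelis [12]; see [13] for tail bounds of this kind for stochastic convolutions. None of these tools is new. Our contribution is the counterexamples, the corrected switched statement and its short derivation. We know of no earlier correction of [1].

## III. Preliminaries

### A. Switched Stochastic Control Systems

Fix times $0=t_0<t_1<\dots<t_{N+1}=T$, with dwell times $T_i=t_{i+1}-t_i$. Let $I_i=[t_i,t_{i+1})$ for $i<N$, and $I_N=[t_N,T]$. A subscript $i$ refers to the mode active on $I_i$.

Fix a bounded measurable deterministic input $u$. The stochastic trajectory $x$ and the nominal trajectory $x^*$ are continuous, take values in $\mathbb R^n$, and satisfy on $I_i$

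$$
dx=(A_ix+B_iu)\,dt+\Sigma_i\,dw,\qquad dx^*=(A_ix^*+B_iu)\,dt. \tag{1}
$$

Here $w$ is a standard Brownian motion with its usual filtration. The initial states $x_0$ and $x_0^*$ are deterministic.

Throughout, we are given symmetric matrices $M_i\succ0$, rates $\mu_i\in\mathbb R$ and numbers $\alpha_i>0$ such that

$$
A_i^\top M_i+M_iA_i+\mu_iM_i\preceq0,\qquad \operatorname{tr}(\Sigma_i^\top M_i\Sigma_i)\le\alpha_i. \tag{2}
$$

In [1], $\alpha_i$ equals the trace. We write $\|v\|_i^2=v^\top M_iv$ and $\mathcal E_i(\rho)=\{v:\|v\|_i^2\le\rho\}$.

### B. Metric Temporal Logic (MTL)

The specifications treated in [1] have the form

$$
\varphi=\bigwedge_{k=1}^{\eta}\Box_{[\tau_k,T]}\bigwedge_{\nu=1}^{n_k}\big(a_{k,\nu}^\top x+c_{k,\nu}^\top u<b_{k,\nu}\big),\qquad \|a_{k,\nu}\|_2=1.
$$

Given margins $\delta^i_{k,\nu}\ge0$, the modified formula $\varphi_\delta$ lowers $b_{k,\nu}$ by $\delta^i_{k,\nu}e^{-\mu_i(t-t_i)/2}$ on $I_i$.

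The robustness degree $[[\cdot]]$ of such a formula at time $0$ is the infimum of the slacks of its inequalities. Thus $[[\varphi_\delta]](x^*)\ge0$ means that

$$
a_{k,\nu}^\top x^*(t)+c_{k,\nu}^\top u(t)\le b_{k,\nu}-\delta^i_{k,\nu}e^{-\mu_i(t-t_i)/2} \tag{3}
$$

for all $i,k,\nu$ and all $t\in I_i\cap[\tau_k,T]$. Likewise, $[[\varphi]](x)\ge0$ means that $x$ satisfies (3) with $\delta=0$.

## IV. Stochastic Control Bisimulation Function

### A. One Function for All Modes

**Definition 1.** A sequence $\rho=(\rho_0,\dots,\rho_N)$ of positive numbers is **nested** if

$$
\mathcal E_{i-1}\big(\rho_{i-1}e^{-\mu_{i-1}T_{i-1}}\big)\subset\mathcal E_i(\rho_i),\qquad 1\le i\le N. \tag{4}
$$

For any positive sequence $\rho$, define

$$
W_\rho(t)=e^{\mu_i(t-t_i)}M_i/\rho_i\qquad(t\in I_i), \tag{5}
$$

$$
S(\rho)=\sum_{i=0}^N\frac{\beta_i}{\rho_i},\qquad\text{where }\ \beta_i=\alpha_i\int_0^{T_i}e^{\mu_it}\,dt. \tag{6}
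$$

The two sets in (4) are the unit balls of the quadratic forms $W_\rho(t_i^-)$ and $W_\rho(t_i)$. Hence $\rho$ is nested exactly when $W_\rho(t_i)\preceq W_\rho(t_i^-)$ at every switch.

**Proposition 1.** Let $\rho$ be nested, and write $W=W_\rho$ and $S=S(\rho)$.

(a) If $v$ is continuous and $\dot v=A_iv$ on each $I_i$, then $v^\top Wv$ is nonincreasing on $[0,T]$.

(b) If $y$ is continuous, $y(0)=0$ and $dy=A_iy\,dt+\Sigma_i\,dw$ on each $I_i$, then the event $F=\{\sup_{[0,T]}y^\top Wy>1\}$ satisfies $P(F)<S$.

*Proof.* Put $V=y^\top Wy$. On $I_i$, Itô's formula gives

$$
dV=y^\top(A_i^\top W+WA_i+\mu_iW)y\,dt+\operatorname{tr}(\Sigma_i^\top W\Sigma_i)\,dt+dL, \tag{7}
$$

where $dL=2y^\top W\Sigma_i\,dw$ and $L(0)=0$. The first term is nonpositive by (2), and the jumps of $V$ are nonpositive because $\rho$ is nested. For $v$ in place of $y$, the other two terms are absent. This proves (a).

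For (b), let $s$ be the continuous function with $s(0)=0$ and $\dot s=\alpha_ie^{\mu_i(t-t_i)}/\rho_i$ on $I_i$. It increases strictly to $s(T)=S$, and $\dot s$ bounds the trace in (7). Therefore $V\le s+L$ on $[0,T]$.

Let $\sigma=\inf\{t:V(t)>1\}\wedge T$. The integrand of $L$ is bounded before $\sigma$, so $\mathbb EL(\sigma)=0$. On $F$ we have $V(\sigma)\ge1$ by right continuity, and $\sigma<T$ because $V$ is continuous at $T$. Hence

$$
P(F)\le\mathbb EV(\sigma)\le\mathbb Es(\sigma).
$$

If $P(F)>0$, the right side is strictly less than $S$. If $P(F)=0$, the claim holds because $S>0$. ∎

### B. An Exponential Bound

Proposition 1 is all that the correction needs. The following refinement serves to recover the constants printed in [1].

**Proposition 2.** In Proposition 1(b), we also have $P(F)<2e^{-1/(2S)}$.

*Proof.* Let $\lambda=1/S$ and

$$
h(\xi)=\cosh(\lambda\sqrt\xi)=\sum_{j\ge0}\frac{\lambda^{2j}\xi^j}{(2j)!}.
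$$

The series shows that $h$ is smooth, that $h',h''\ge0$ on $[0,\infty)$, and that $h'+2\xi h''=\lambda^2h/2$. By the Cauchy–Schwarz inequality,

$$
d\langle L\rangle=4\|\Sigma_i^\top Wy\|_2^2\,dt\le4V\operatorname{tr}(\Sigma_i^\top W\Sigma_i)\,dt\le4V\dot s\,dt.
$$

By (7), the drift of $h(V)$ is therefore at most $(h'(V)+2Vh''(V))\dot s=\lambda^2h(V)\dot s/2$.

So $Z=h(V)e^{-\lambda^2s/2}$ has nonpositive drift and nonpositive jumps. Its stochastic integrand is bounded before $\sigma$, which gives

$$
1=Z(0)\ge\mathbb EZ(\sigma)\ge P(F)\cosh(\lambda)\,e^{-\lambda^2S/2}.
$$

The result follows from $\cosh\lambda>e^\lambda/2$. ∎

## V. Stochastic Controller Synthesis

Fix numbers $z^i_{k,\nu}>0$ with $(z^i_{k,\nu})^2a_{k,\nu}a_{k,\nu}^\top\preceq M_i$. For positive sequences $r$ and $\gamma$, consider the margins

$$
\delta^i_{k,\nu}=\big(\sqrt{r_i}+\sqrt{\gamma_i}\big)/z^i_{k,\nu}. \tag{8}
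$$

We first record the statement of [1] in this notation. As in the appendix of [1], both ellipsoids at a switch are centered at the nominal state, so we translate them to the origin.

**Printed claim** ([1, Theorem 1]; false in general). Let $\epsilon>0$, and take every $\gamma_i$ in (8) equal to $\hat\gamma=T(\max_j\alpha_j)/\epsilon$. Suppose that

$$
\mathcal E_{i-1}\big(r_{i-1}e^{-\mu_{i-1}T_{i-1}/2}\big)\subset\mathcal E_i(r_i),\qquad1\le i\le N, \tag{9}
$$

that $[[\varphi_\delta]](x^*)\ge0$, and that $x_0-x_0^*\in\mathcal E_0(r_0)$. Then $P\{[[\varphi]](x)\ge0\}>1-\epsilon$.

The corrected statement is as follows.

**Theorem 1.** Assume (1) and (2). Let $r$ and $\gamma$ be nested, and let $\delta$ be given by (8). If $[[\varphi_\delta]](x^*)\ge0$ and $x_0-x_0^*\in\mathcal E_0(r_0)$, then

$$
P\{[[\varphi]](x)\ge0\}>1-S(\gamma).
$$

This probability also exceeds $1-2e^{-1/(2S(\gamma))}$.

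*Proof.* The proof is in the Appendix. ∎

The first bound gives the guarantee $1-\epsilon$ under three conditions, which close the three gaps of Section I in order:

- **(H1)** $S(\gamma)\le\epsilon$;
- **(H2)** $\gamma$ is nested;
- **(H3)** $r$ is nested.

If all $\mu_i\ge0$, then (H3) follows from the printed inclusion (9), since $e^{-\mu_iT_i}\le e^{-\mu_iT_i/2}$. Given (H3), the other two conditions can always be met.

**Corollary 1.** The printed claim becomes true if (9) is replaced by (H3) and $\hat\gamma$ is replaced on $I_i$ by

$$
\gamma_i=\frac{r_i}{\epsilon}\sum_{j=0}^N\frac{\beta_j}{r_j}.
$$

If all $\mu_i\ge0$, the second replacement alone suffices.

*Proof.* This $\gamma$ is a constant multiple of $r$, so it is nested, and $S(\gamma)=\epsilon$. ∎

When the $r_i$ are equal, the new constant is $\sum_j\beta_j/\epsilon$ in place of $T(\max_j\alpha_j)/\epsilon$. In every case the constraints (3) remain affine, so the optimization problem for the input in [1] keeps its form.

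**Corollary 2.** Assume the hypotheses of the printed claim together with (H3), which is automatic if all $\mu_i\ge0$. Put

$$
R_i=\max_{j\ge i}r_j,\qquad K=\frac{1}{T\max_j\alpha_j}\sum_{i=0}^N\beta_i\frac{R_i}{r_i}.
$$

If $K\le1$ or $2K\epsilon\ln(2/\epsilon)\le1$, then the printed conclusion holds with the printed margins.

*Proof.* Take $\gamma_i=\hat\gamma r_i/R_i$. Then $W_\gamma=(R_i/\hat\gamma)W_r$ on $I_i$, and $R_i$ is nonincreasing, so $\gamma$ is nested. Since $\gamma_i\le\hat\gamma$, the nominal trajectory also satisfies (3) with the margins built from $\gamma$. Finally $S(\gamma)=K\epsilon$, so the two cases follow from the two bounds of Theorem 1. ∎

In particular, the printed claim is true without any change in each of the following cases.

1. *All $\mu_i=0$ and $r$ is nonincreasing; or there is no switch and $\mu_0\le0$.* Here $K\le1$.
2. *All $\mu_i\ge0$, and $\epsilon$ is below a positive threshold depending only on $K$.* This holds because $\epsilon\ln(2/\epsilon)\to0$ as $\epsilon\to0$.
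3. *The sequence $r$ is nonincreasing, $0\le\mu_iT_i\le1.7$ for all $i$, and $\epsilon\le0.05$.* Here $K\le(e^{1.7}-1)/1.7<2.64$ and $2\epsilon\ln(2/\epsilon)\le0.1\ln40<0.37$, so their product is below 1.

## VI. Case Study on the Printed Claim

We give three scalar systems that satisfy every hypothesis of the printed claim and violate its conclusion. Each fails exactly one of (H1)–(H3), so none of these conditions can simply be dropped.

In all three, $u=0$, $x^*\equiv0$, $\epsilon=0.05$, $\alpha_i=M_i\Sigma_i^2$ and $z^i=\sqrt{M_i}$. The matrix inequality in (2) is strict, and

$$
\varphi=\Box_{[\tau,T]}(x<b\ \wedge\ -x<b).
$$

The nominal trajectory satisfies $\varphi_\delta$ as soon as the margin in (3) is at most $b$ on $[\tau,T]$. The printed claim then promises a probability above $0.95$. The true probability is at most $P\{|x(\tau)|\le b\}$.

### A. Scenario I: The Missing Exponential Factor

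Take one mode with $A_0=-1$, $\Sigma_0=M_0=\mu_0=r_0=1$ and $T=20$. Let $x_0=0$, $\tau=16$ and $b=0.01$. Then $\hat\gamma=400$, and the margin on $[16,20]$ is at most $21e^{-8}<b$.

The variable $x(16)$ is Gaussian with variance $(1-e^{-32})/2>0.43$. Bounding its density gives

$$
P\{|x(\tau)|\le0.01\}\le\frac{0.02}{\sqrt{2\pi\cdot0.43}}<0.013. \tag{10}
$$

There is no switch, so only (H1) fails.

### B. Scenario II: Noise Carried Across a Switch

Take $x_0=0$, $\tau=1$, $b=0.01$ and the following two modes.

| $i$ | $T_i$ | $A_i$ | $\Sigma_i$ | $M_i$ | $\mu_i$ | $r_i$ |
|---|---|---|---|---|---|---|
| 0 | 1 | $-1$ | $1$ | $1$ | $0$ | $10^{-6}$ |
| 1 | 1 | $-1$ | $10^{-3}$ | $10^{6}$ | $0$ | $1$ |

Both sets in (9) equal $[-10^{-3},10^{-3}]$. We have $\alpha_0=\alpha_1=1$ and $\hat\gamma=40$, so the margin on $[1,2]$ is $(1+\sqrt{40})/1000<b$.

The variance of $x(1)$ is $(1-e^{-2})/2>0.43$, so (10) holds again. Here $S(\gamma)=\epsilon$ and $r$ is nested, so only (H2) fails. Since both rates vanish, restoring the factor $e^{\mu t}$ in $\alpha_i$ would not save the printed claim.

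### C. Scenario III: An Unstable Mode

Take $x_0=1$, $\tau=4$, $b=21$ and the following two modes.

| $i$ | $T_i$ | $A_i$ | $\Sigma_i$ | $M_i$ | $\mu_i$ | $r_i$ |
|---|---|---|---|---|---|---|
| 0 | 4 | $1$ | $10^{-4}$ | $1$ | $-3$ | $1$ |
| 1 | 1 | $-1$ | $10^{-4}$ | $e^{-12}$ | $0$ | $e^{-6}$ |

Both sets in (9) equal $[-e^3,e^3]$. We have $\hat\gamma=10^{-6}$, so the margin on $[4,5]$ is $e^3+10^{-3}e^6<b$.

The variable $x(4)$ has mean $e^4>54$ and variance $10^{-8}(e^8-1)/2<1.5\cdot10^{-5}$. Chebyshev's inequality gives $P\{|x(4)|\le21\}<10^{-7}$.

Condition (H1) holds because $\mu_i\le0$, and (H2) holds because $M_1=e^{\mu_0T_0}M_0$. Only (H3) fails.

### D. The Power System Parameters

The power system studies in [1] use $\mu_i=0.1$, $\epsilon=0.05$ and dwell times of at most 5 seconds. If the single value of $r$ given there is used in every mode, these parameters fall under case 3 of Section V. The printed guarantee is then valid for them whenever its hypotheses hold. We have not rechecked the power system models or the numerical solutions of their matrix inequalities.

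## VII. Conclusions

The synthesis theorem of [1] fails as printed, for three independent reasons. With nested radii and a corrected noise margin, its conclusion holds for the same switched linear systems and the same MTL fragment. The proof needs only Itô's formula and one stopping time. The original margins remain valid under the conditions of Corollary 2.

## Appendix

**Proof of Theorem 1.** By linearity, $x-x^*=v+y$, where $v$ and $y$ are as in Proposition 1 and $v(0)=x_0-x_0^*$.

Proposition 1(a) with $\rho=r$ gives $v^\top W_rv\le1$ on $[0,T]$. Proposition 1(b) with $\rho=\gamma$ gives $y^\top W_\gamma y\le1$ on $[0,T]$, outside an event $F$ with $P(F)<S(\gamma)$. Outside $F$, for all $i,k,\nu$ and $t\in I_i$, we therefore have

$$
a_{k,\nu}^\top\big(x(t)-x^*(t)\big)\le\frac{\|v(t)\|_i+\|y(t)\|_i}{z^i_{k,\nu}}\le\delta^i_{k,\nu}e^{-\mu_i(t-t_i)/2}.
$$

Adding this to (3) gives $[[\varphi]](x)\ge0$, which proves the first bound. Estimating $P(F)$ by Proposition 2 instead gives the second. ∎
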